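# How Far Does Information Sharing Go? Regret Minimization and Best Arm Identification in Lexicographic Bandits with Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexicographic bandit ranks $m$ objectives by priority, and a parameter $\lambda$ limits how strongly they conflict. Existing finite-time guarantees add up estimation errors along this ranking and pay a factor $\Lambda=1+\lambda+\dots+\lambda^{m-1}$. We study how much of this factor can be saved when $\lambda\le1$ and the objectives have independent noise. Suppose that $\Lambda\le m^{1-\Omega(1)}$ and that the number of arms $K$ is polynomial in $m$. At confidence $1-\delta$, the minimax regret over a long horizon $T$ is then $\Theta(\sqrt{KTH})$, and identifying the best arm at gap $\varepsilon$ takes $\Theta(KH/\varepsilon^2)$ samples, where
$$H=\Lambda^2\log m+\Lambda\log(1/\delta).$$
This improves the confidence term of the known bounds by a factor $\Lambda$ and shows that nothing more can be gained. At the critical value $\lambda=1$ and fixed confidence, the minimax regret divided by $\sqrt{KT}$ lies between $m/\log^{5/2}m$ and $m/\sqrt{\log m}$, up to constants. The factor $\Lambda=m$ can therefore be beaten, but only by logarithms.

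## 1 Introduction

Bandit algorithms are usually judged on one of two tasks. Regret minimization (RM) counts the reward lost while learning (Auer et al. 2002), and best arm identification (BAI) counts the samples needed to name the optimal arm (Even-Dar et al. 2006). Lexicographic bandits pose both tasks for vector rewards whose coordinates have a strict order of priority (Hüyük and Tekin 2021).

Xue et al. (2026a) showed that objectives of low priority can help with both tasks. Their algorithm LexElim-In uses every objective to discard arms. To remain correct, it widens the confidence interval of objective $k$ by the factor $\Lambda_k=1+\lambda+\dots+\lambda^{k-1}$. This factor multiplies its worst-case regret bound, and its square multiplies its sample complexity bound. They leave open the problem of finding lower bounds that reflect the interaction between objectives.

There is good reason to doubt this factor. It allows the errors of all objectives to point in the worst direction at once, although the model draws them independently. Independent errors usually add in squares, which suggests $\sqrt\Lambda$ in place of $\Lambda=\Lambda_m$. The standard change-of-measure bound for BAI gives no more than this (Remark 4). We therefore ask:

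*How much can a learner gain by pooling the evidence of many independent objectives?*

The answer differs between the two parts of the cost. The part that grows with the confidence follows the square-root rule, while the remaining part improves by at most logarithmic factors. We prove the following for $\lambda\in[0,1]$, the range of fixed $\lambda$ in which $\Lambda$ is not exponential in $m$.

- **A pooling algorithm.** PoolElim replaces the term $\Lambda^2\log(K/\delta)$ by $\Lambda\log(K/\delta)$. It has gap-dependent and anytime guarantees for every objective.
- **Matching lower bounds.** If $\Lambda\le m^{1-\Omega(1)}$ and $K$ is not too large, PoolElim is optimal up to constants for both RM and BAI. This covers every fixed $\lambda<1$ as $m$ grows.
- **The critical case.** At $\lambda=1$, every algorithm suffers regret $\Omega(m\sqrt{KT}/\log^{5/2}m)$. A nonlinear scalarization achieves $O(m\sqrt{KT/\log m})$.

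| Result | $H$ | Range |
|---|---|---|
| LexElim-In (Xue et al. 2026a) | $O(\Lambda^2\log(Km/\delta))$ | all $\lambda$ |
| Theorem 1 | $O(\Lambda^2\log(em/\Lambda)+\Lambda\log(K/\delta))$ | $\lambda\le1$ |
| Theorem 2 | $O(m^2\log(Km/\delta)/\log^2m)$ | $\lambda\le1$ |
| Theorem 3(a) **(lower bound)** | $\Omega(\Lambda^2\log m+\Lambda\log(1/\delta))$ | $\Lambda\le m^{1-\Omega(1)}$ |
| Theorem 3(b) **(lower bound)** | $\Omega(\Lambda^2/\log^5m+\Lambda\log(1/\delta))$ | $\lambda\le1$ |

*Table 1: Each row corresponds to regret $\sqrt{KTH}$ and sample complexity $KH/\varepsilon^2$. The first row omits a further $T$ or $1/\varepsilon^2$ inside the logarithm.*

## 2 Preliminaries

We use the model of Xue et al. (2026a), with $K\ge2$ arms, $m\ge2$ objectives and a known $\lambda\in[0,1]$. Pulling arm $a$ returns a fresh sample from a fixed distribution with mean $\mu(a)\in[0,1]^m$. The coordinates of the noise are independent, centered and $1$-sub-Gaussian. Superscripts index objectives. The letters $c$ and $C$ denote positive constants, which are absolute unless a subscript names a parameter.

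Let $a_*$ be an arm whose mean is lexicographically largest, and put $\Delta(a)=\mu(a_*)-\mu(a)$.

**Definition 1 (Trade-off Cone).** In any dimension, let
$$\mathcal C=\{x:\ -x^i\le\lambda\max(0,x^1,\dots,x^{i-1})\text{ for all }i\}.$$
An *instance* is a bandit with $\Delta(a)\in\mathcal C$ for every arm $a$.

This is exactly the trade-off assumption of Xue et al. (2026a). The first nonzero coordinate of a vector in $\mathcal C$ is positive. Hence any arm $a$ with $\mu(a)-\mu(b)\in\mathcal C$ for all $b$ is optimal. The cone contains all nonnegative vectors and is closed under taking prefixes. Its elements satisfy $\|x\|_\infty=\max_ix^i$. It is not convex in general.

Write $\bar\Delta^k(a)=\max_{j\le k}\Delta^j(a)$. The regret on objective $i$ is $R^i(t)=\sum_{t'\le t}\Delta^i(a_{t'})$. A BAI algorithm is *$\delta$-correct* if, on every instance, it stops with a suboptimal arm with probability at most $\delta$. An instance is *$\varepsilon$-separated* if $\bar\Delta^m(a)\ge\varepsilon$ for all $a\ne a_*$.

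**Definition 2 (Minimax Costs).**

- $\mathfrak R$ is the infimum of all $x$ such that some algorithm has $\max_iR^i(T)\le x$ with probability at least $1-\delta$ on every instance.
- $\mathfrak N$ is the infimum of all $N$ such that some $\delta$-correct algorithm stops within $N$ pulls with probability at least $1-\delta$ on every $\varepsilon$-separated instance.

Since $1-\lambda^k\ge1-e^{-k(1-\lambda)}\ge\frac12\min\{1,k(1-\lambda)\}$, we have, with $1/0=\infty$,
$$\tfrac12\min\{k,\Lambda\}\le\tfrac12\min\Big\{k,\frac1{1-\lambda}\Big\}\le\Lambda_k\le k.\tag{1}$$

## 3 Related Work

We discuss RM, BAI, multi-objective bandits (MOB), and the statistical tools that we borrow.

**RM.** Our outer loop is standard phased elimination (Even-Dar et al. 2006; Auer and Ortner 2010). Obtaining the factor $K$ by altering a rarely pulled arm follows Auer et al. (2002). Gerchinovitz and Lattimore (2016) prove high-probability lower bounds in this way.

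**BAI.** As $\delta\to0$, the optimal sample complexity is a characteristic time multiplied by $\log(1/\delta)$ (Garivier and Kaufmann 2016). Simchowitz et al. (2017) showed that this formula can miss the cost at moderate confidence. In our problem it misses a factor nearly linear in $m$, already with two arms.

**MOB.** The factor $\Lambda_k$ also appears for lexicographic Lipschitz bandits, where Xue et al. (2025) establish the optimal exponent of $T$. Apart from Xue et al. (2026a), the closest work is Xue et al. (2026b). They attain the characteristic time for general preferences under Gaussian noise as $\delta\to0$. They also show that evidence adds in squares when all objectives rank two arms alike. We know of no earlier result that determines the joint dependence on $m$, $\lambda$ and $\delta$.

**Moment matching.** Priors with matching moments were developed for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011). One block of our hard instance is a version of the one-sided Chebyshev construction of Carpentier et al. (2021), whose upper bounds use empirical Laplace transforms. The new step is to chain such blocks inside $\mathcal C$, consistently across $K$ arms. The geometric weights in our second test are the usual way to write a decision list as a threshold function (see Beigel 1994).

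## 4 Algorithms

If $a$ is optimal, then $\mu(a)-\mu(b)\in\mathcal C$ for every $b$. PoolElim tests this statement directly, for every pair of arms and every prefix of the objectives.

> **Algorithm 1: PoolElim**
>
> **Input:** $\delta$, a test, and a power of two $n_0\ge1$.
>
> Start with all arms active. For $r=0,1,2,\dots$, while at least two arms are active:
>
> 1. Pull each active arm $2^r$ times.
> 2. For each ordered pair $(a,b)$ of distinct active arms, subtract the new rewards of $b$ from those of $a$. For each $k\le m$, apply the test to the first $k$ coordinates of these $2^r$ differences, with error level
> $$\beta=\frac{\delta}{10Kk^2(1+|r-\log_2n_0|)^2}.$$
> 3. Remove every arm $a$ for which a test of some pair $(a,b)$ rejects. If no arm would remain, keep one.
>
> Output the remaining arm. For RM, play it from then on.

The parameter $n_0$ affects only the doubly logarithmic factor
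$$\gamma(x)=\log\big(e+|\log_2(x/n_0)|\big).$$
One may always take $n_0=1$. Tuning $n_0$ to a horizon or to a gap makes this factor constant.

### 4.1 Warm-up: The Level Test

We measure how badly a vector $x\in\mathbb R^k$ violates the trade-off assumption by
$$V(x)=\text{length of }\ \bigcup_{i\le k}\big[\lambda\max(0,x^1,\dots,x^{i-1}),\,-x^i\big).$$
An interval is empty unless its right end exceeds its left end. The left ends are nondecreasing, so one pass computes $V$. Taking a union ensures that a single noisy coordinate is charged only once, even if it affects many later constraints.

Given $n$ differences with average $\bar X$, put
$$h_k(\beta)=\Lambda_k^2\log\frac{ek}{\Lambda_k}+\Lambda_k\log\frac1\beta,\qquad\theta=\frac2{\Lambda_k}\sqrt{\frac{h_k(\beta)}n}.$$
The *level test* rejects if $V(\bar X+\theta\mathbf 1)>\Lambda_k\theta$.

**Theorem 1.** *Let $H_k=\Lambda_k^2\log(ek/\Lambda_k)+\Lambda_k\log(K/\delta)$. With probability at least $1-\delta$, PoolElim with the level test satisfies all of the following.*

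1. *It never removes $a_*$.*
2. *Whenever $\bar\Delta^k(a)>0$, it pulls arm $a$ at most $Cx\gamma(x)$ times, where $x=H_k/\bar\Delta^k(a)^2$.*
3. *For all $i\le m$ and $t\ge1$, it has $R^i(t)\le C\sqrt{H_iKt\,\gamma(t/K)}$.*

**Remark 1.** Item 2 holds for the best $k$, so it keeps the cross-objective acceleration of LexElim-In. The corresponding bound for that algorithm has at least $\Lambda_k^2\log(Km/\delta)$ in place of $H_k$. Up to constants and the factor $\gamma$, our bound is never larger. For small $\delta$ it is smaller by a factor $\Lambda_k$.

### 4.2 Improved Algorithm at $\lambda=1$: The Product Test

At $\lambda=1$, Theorem 1 gives regret of order $m\sqrt{KT}$. To go below this, a test must detect a trend whose steps are smaller than the noise. We do so by estimating an exponential function of each mean.

The basic test uses two batches of $n$ differences. Let $\hat d$ be the average of the first batch, and let $X_1,\dots,X_n$ be the second. Put
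$$\rho=\sqrt{\frac{8\log k}n},\qquad q=k^{1/100},\qquad\tau=\frac{\log q}{n\rho},\qquad f(z)=n\log(1+\tau z).$$
Define $\omega_0=1$ and $\omega_j=\min\{\omega_{j-1}/3,\ e^{-f(|\hat d^j|)}\}$, and compute
$$Z=\sum_{j=1}^k\omega_j\Big(\prod_{l=1}^n(1+\tau X_l^j)-\prod_{l=1}^n(1-\tau X_l^j)\Big).$$
The basic test rejects if either of the following holds, where an empty maximum is $0$:

- (i) $-\hat d^j>2\rho+\max_{i<j}|\hat d^i|$ for some $j$;
- (ii) $Z\le-k^{3/4}$.

Let $M$ be the least odd integer with $M\ge5\log(1/\beta)/\log k$. The *product test* divides its data into $2M$ equal batches, discards any remainder, and takes the majority of $M$ basic tests. It accepts if the batches are empty. For $k$ below an absolute constant $k_0$, it runs the level test instead.

**Theorem 2.** *With the product test, the conclusions of Theorem 1 hold with*
$$H_k=\frac{k^2\log(ekK/\delta)}{\log^2(ek)}.$$

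**Remark 2.** At $\lambda=1$, this saves a factor $\log^2m$ in samples over the bound for LexElim-In. The products are unbiased for $(1\pm\tau d^j)^n$, where $d$ is the mean difference. The test therefore needs no knowledge of the noise distributions.

## 5 Lower Bounds

**Theorem 3.** *Let $\delta\le1/100$, $\varepsilon\le1/6$ and $T\ge K$. Then*
$$\mathfrak R\ge c\min\{T,\sqrt{KT\underline H}\},\qquad\mathfrak N\ge cK\underline H/\varepsilon^2,$$
*for each of the following choices of $\underline H$:*

*(a) $\underline H=c_\alpha\big(\Lambda^2\log m+\Lambda\log(1/\delta)\big)$, if $\Lambda\le m^{1-\alpha}$ for some $\alpha\in(0,1]$;*

*(b) $\underline H=\Lambda^2/\log^5m+\Lambda\log(1/\delta)$, for every $\lambda\in[0,1]$.*

*These bounds hold even if the noise is known to be $N(0,I_m)$.*

**Remark 3.** The hard instances arrange the objectives in blocks that alternately favor each of two arms. In a block that favors the optimal arm, a few randomly placed objectives raise the largest gap slightly. The next block gives the other arm the largest advantage that the trade-off assumption then allows. Moment matching hides which blocks contain the rises. Both arms end up with a large and visible advantage, yet the learner cannot tell which one is optimal.

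**Corollary 1.** *Under the conditions of Theorem 3, suppose that $\Lambda\le m^{1-\alpha}$ and $K\le(m^\Lambda/\delta)^{1/\alpha}$. Put $H=\Lambda^2\log m+\Lambda\log(1/\delta)$. With constants depending only on $\alpha$,*
$$\mathfrak R=\Theta\big(\min\{T,\sqrt{KTH}\}\big),\qquad\mathfrak N=\Theta(KH/\varepsilon^2).$$

**Corollary 2.** *Under the conditions of Theorem 3, suppose that $\lambda=1$, $K/\delta\le m^A$ and $T\ge Km^2$. Then*
$$\frac{cm}{\log^{5/2}m}\le\frac{\mathfrak R}{\sqrt{KT}}\le\frac{C_Am}{\sqrt{\log m}},\qquad\frac{cm^2}{\log^5m}\le\frac{\varepsilon^2\mathfrak N}K\le\frac{C_Am^2}{\log m}.$$

**Remark 4.** The characteristic time cannot yield Theorem 3. Take distinct $x\in\mathcal C$ and $y\in-\mathcal C$. Apply Lemma 1 below with $\theta=\|x-y\|_2/\sqrt\Lambda$, and use $(t-\theta)_+\le t^2/(4\theta)$. This gives
$$\|y\|_\infty\le7\sqrt\Lambda\,\|x-y\|_2.$$
So an $\varepsilon$-separated instance is at squared Euclidean distance at least $\varepsilon^2/(98\Lambda)$ from every instance with another optimal arm. Its Gaussian characteristic time is therefore $O(K\Lambda/\varepsilon^2)$. At $\lambda=1$ and $\delta=1/100$, the cost $\mathfrak N$ exceeds this by a factor $\Omega(m/\log^5m)$.

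## 6 Conclusion and Future Work

Pooling independent objectives lowers the cost of confidence from $\Lambda^2$ to $\Lambda$. The remaining cost is of order $\Lambda^2\log m$ when $\Lambda\le m^{1-\Omega(1)}$, and it falls only by logarithmic factors as $\lambda$ reaches $1$.

We have not determined the exact power of $\log m$ at $\lambda=1$. It also remains open whether the term $\Lambda\log K$ is needed when $K$ exceeds the range of Corollary 1.

## Appendix A: Proof of Theorem 1

A test receives $n$ i.i.d. vectors with mean $d\in[-1,1]^k$ and independent $\sqrt2$-sub-Gaussian noise coordinates. We say that it has *cost* $h$ at level $\beta$ if the following hold for every $n$:

- If $d\in\mathcal C$, it rejects with probability at most $\beta$.
- If $d\in-\mathcal C$ and $n\|d\|_\infty^2\ge h$, it accepts with probability at most $\beta$.

We begin with the geometry of $V$.

**Lemma 1.** *For $x,y\in\mathbb R^k$ and $\theta\ge0$:*

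*(a) $V(x)=0$ if $x\in\mathcal C$;*

*(b) $V(x)\le V(y)+\sum_i(y^i-x^i)_+$;*

*(c) $V(y+\theta\mathbf 1)\ge\|y\|_\infty-6\Lambda_k\theta$ if $y\in-\mathcal C$.*

**Proof.** In (a), all the intervals are empty.

For (b), call $\ell\ge0$ *covered* by $x$ if, for some $i$, we have $-x^i>\ell$ and $\lambda x^j\le\ell$ for all $j<i$. Then $V(x)$ is the measure of the covered levels. Raising a coordinate covers no new level. Lowering a coordinate from $z$ to $z'$ can newly cover only nonnegative levels in $[-z,-z')\cup[\lambda z',\lambda z)$. These have measure at most $z-z'$. Changing $y$ into $x$ one coordinate at a time proves (b).

For (c), take $0\le\ell<\|y\|_\infty-\theta$, and let $i$ be the first index with $-y^i>\ell+\theta$. Since $y\in-\mathcal C$, every $j<i$ has $y^j\le\lambda(\ell+\theta)$. Hence $\lambda(y^j+\theta)\le\lambda\ell+2\theta$. So $y+\theta\mathbf 1$ covers $\ell$ whenever $(1-\lambda)\ell\ge2\theta$.

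For $\lambda<1$, this gives $V(y+\theta\mathbf 1)\ge\|y\|_\infty-3\theta/(1-\lambda)$. For every $\lambda\le1$, the case $\theta=0$ gives $V(y)\ge\|y\|_\infty$, and then (b) gives $V(y+\theta\mathbf 1)\ge\|y\|_\infty-k\theta$. Combining these bounds with (1) proves (c). $\square$

**Lemma 2.** *The level test has cost $800h_k(\beta)$.*

**Proof.** Let $\xi=\bar X-d$ and $\sigma^2=2/n$. Then
$$\frac{\theta^2}{2\sigma^2}=\log\frac{ek}{\Lambda_k}+\frac{\log(1/\beta)}{\Lambda_k}.$$
For either sign, the sub-Gaussian bound and $e^{t_+}\le1+e^t$ give
$$\mathbb E\exp\Big(\frac\theta{\sigma^2}(\pm\xi^i-\theta)_+\Big)\le1+e^{-\theta^2/(2\sigma^2)}\le1+\frac{\Lambda_k}k.$$
By independence and Markov's inequality,
$$\Pr\Big(\sum_i(\pm\xi^i-\theta)_+>\Lambda_k\theta\Big)\le\exp\Big(\Lambda_k-\frac{\Lambda_k\theta^2}{\sigma^2}\Big)\le\beta.$$

If $d\in\mathcal C$, then with probability at least $1-\beta$, Lemma 1 gives
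$$V(\bar X+\theta\mathbf 1)\le\sum_i(-\xi^i-\theta)_+\le\Lambda_k\theta.$$
If $d\in-\mathcal C$, then with probability at least $1-\beta$,
$$V(\bar X+\theta\mathbf 1)\ge V(d+2\theta\mathbf 1)-\sum_i(\xi^i-\theta)_+\ge\|d\|_\infty-13\Lambda_k\theta.$$
This exceeds $\Lambda_k\theta$ once $n\|d\|_\infty^2>784h_k(\beta)$. $\square$

We now analyze the outer loop. It uses only three properties of $h_k$:
$$h_k\ge1,\qquad h_k(\beta/k^2)\le3h_k(\beta),\qquad h_k(\beta/y)\le(1+\log y)h_k(\beta)\quad(y\ge1).\tag{2}$$
The second follows from $\log k\le\Lambda_k\log(ek/\Lambda_k)$, and the others are immediate. Since $H_k=h_k(\delta/K)$, a test of prefix $k$ in phase $r$ has cost at most $C_0H_k\gamma(2^r)$ for an absolute constant $C_0$.

Each phase uses fresh samples. The error levels of all tests involving $a_*$ sum to at most
$$2K\cdot\frac{\delta}{10K}\cdot\frac{\pi^2}6\cdot\Big(\frac{\pi^2}3-1\Big)<\delta.$$
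Assume that none of these tests errs. A pair $(a_*,b)$ has mean difference in $\mathcal C$, which proves item 1. A pair $(a,a_*)$ has mean difference in $-\mathcal C$. Every arm $a$ that survives phase $r$ therefore satisfies
$$2^r\bar\Delta^k(a)^2<C_0H_k\gamma(2^r)\quad\text{for all }k.\tag{3}$$

We will use the inequality $\gamma(x')\le\gamma(x)+|\log_2(x'/x)|$. For item 2, note that $x\ge1$, and suppose that $a$ survives a phase with $2^r=xy$ and $y\ge1$. Then (3) gives $y<C_0(\gamma(x)+\log_2y)$, so $y\le C\gamma(x)$. Summing the doubling phase lengths proves item 2.

For item 3, phase $0$ contributes at most $\min\{K,t\}\le\sqrt{Kt}$. Put $u_r=|r-\log_2(t/K)|$. By (3), phase $r+1$ contributes at most
$$\min\{K2^{r+1},t\}\sqrt{C_0H_i\gamma(2^r)2^{-r}}\le2\sqrt{C_0H_iKt\,\gamma(t/K)}\cdot2^{-u_r/2}\sqrt{1+u_r}.$$
The sum of $2^{-u_r/2}\sqrt{1+u_r}$ over $r$ is bounded by an absolute constant. $\square$

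## Appendix B: Proof of Theorem 2

The function $k^2\log(ek/\beta)/\log^2(ek)$ satisfies (2). By Appendix A, it suffices to show that the product test has cost at most a constant times this function. For $k<k_0$ this follows from Lemma 2, so let $k$ be large. We first analyze the basic test.

The polynomial $\psi(z)=(1+\tau z)^n-(1-\tau z)^n$ is odd and has nonnegative coefficients, so it is increasing.

**Lemma 3.** *If $x\in\mathcal C$, then $\sum_j\omega_j\psi(x^j)\ge\frac13\sum_j\omega_j|\psi(x^j)|$.*

**Proof.** Assign each negative coordinate $i$ to an earlier coordinate $j$ with $x^j\ge|x^i|$. This is possible because $\lambda\le1$. Since $\sum_{i>j}\omega_i\le\omega_j/2$, the negative terms have at most half the total magnitude of the positive terms. $\square$

With probability at least $1-2/k$, we have $\|\hat d-d\|_\infty\le\rho$. Condition on such a first batch. The function $f$ is $n\tau$-Lipschitz on $[0,\infty)$, so
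$$\big|f(|\hat d^j|)-f(|d^j|)\big|\le\log q.\tag{4}$$

**Fluctuations.** We have $\mathbb EZ=\sum_j\omega_j\psi(d^j)$. Each $X_l^j$ has variance at most $2$, and $n\tau^2=(\log q)/800$. Hence
$$\mathbb E\prod_l(1\pm\tau X_l^j)^2\le e^{2f(|d^j|)}(1+2\tau^2)^n\le q\,e^{2f(|d^j|)}.$$
By (4), each of the $k$ independent terms of $Z$ has second moment at most $4q^3$. Chebyshev's inequality gives
$$\Pr\big(|Z-\mathbb EZ|\ge k^{3/4}\big)\le4k^{-0.47}.\tag{5}$$

**The case $d\in\mathcal C$.** For every $j$,
$$-\hat d^j\le\rho+\max(0,d^1,\dots,d^{j-1})\le2\rho+\max_{i<j}|\hat d^i|,$$
so (i) fails. Lemma 3 gives $\mathbb EZ\ge0$, so (5) bounds the probability of (ii).

**The case $d\in-\mathcal C$.** Suppose that $n\|d\|_\infty^2\ge1800^2k^2/\log k$. Since $n\tau\ge\sqrt{n\log k}/300$, we get $n\tau\|d\|_\infty\ge6k$. In particular $\tau=n\tau^2/(n\tau)\le1$, and therefore
$$f(\|d\|_\infty)\ge\tfrac12n\tau\|d\|_\infty\ge3k.$$

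If (i) holds, the test rejects, so assume that it fails. Together with the previous case applied to $-d$, this gives
$$|\hat d^j|\le2\rho+\max_{i<j}|\hat d^i|\quad\text{for all }j.$$
Call $j$ *tight* if $\omega_j=e^{-f(|\hat d^j|)}$, and let $J$ be the number of tight indices. We always have $\omega_{j-1}\le\exp(-f(\max_{i<j}|\hat d^i|))$. So a tight index has $\omega_j\ge\omega_{j-1}/q^2$, while any other index has $\omega_j=\omega_{j-1}/3$. Using (4),
$$3k-\log q\le f(\|\hat d\|_\infty)\le\log(1/\omega_k)\le k\log3+2J\log q.$$
It follows that $J\ge k/(2\log q)$.

By (4), each tight index has $\omega_je^{f(|d^j|)}\ge1/q$. Also $|\psi(d^j)|\ge e^{f(|d^j|)}-1$ and $\sum_{j\ge1}\omega_j\le1/2$. For large $k$, Lemma 3 applied to $-d$ now gives
$$-\mathbb EZ\ge\frac13\Big(\frac k{2q\log q}-\frac12\Big)\ge2k^{3/4}.$$
Thus (5) bounds the probability that (ii) fails.

**Amplification.** In both cases the basic test errs with probability $p\le2/k+4k^{-0.47}$, which is at most $k^{-0.4}/4$ for large $k$. The majority errs with probability at most $(4p)^{M/2}\le k^{-M/5}\le\beta$. Its cost is $O(Mk^2/\log k)$, and $M=O(\log(ek/\beta)/\log k)$. $\square$

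## Appendix C: Proof of Theorem 3

We reduce both tasks to the construction of two priors, and then give three constructions.

**Definition 3 (Confusing Pair).** Finitely supported distributions $Q_+,Q_-$ on $\mathbb R^m$ form a *confusing pair of height $G$* if the following hold. Here $u$ ranges over the support of $Q_+$ and $v$ over that of $Q_-$.

- **(P1)** The vectors $u$, $-v$ and $u-v$ always lie in $\mathcal C$.
- **(P2)** The norms $\|u\|_\infty$ and $\|v\|_\infty$ always lie in $[G,2G]$.
- **(P3)** Each $u$ has a coordinate $i$ with $u^i\ge G$ and $u^i\ge v^i$ for all $v$. In addition, either (A) some fixed coordinate is at most $-G$ in every $v$, or (B) every $v$ is nonpositive.
- **(P4)** If $\varphi:\mathbb R^m\to[0,1]$ has mean at least $1/4$ under $Q_-*N(0,I)$, then its mean under $Q_+*N(0,I)$ exceeds $\delta$.

Since $\delta\le1/100$, property (P4) holds whenever the two convolutions are within $1/5$ in total variation.

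**Lemma 4.** *A confusing pair of height $G\ge1/6$ implies*
$$\mathfrak R\ge\tfrac1{12}\min\{T,G\sqrt{KT}\},\qquad\mathfrak N\ge\frac{KG^2}{8\varepsilon^2}.$$

**Proof.** Fix an integer $n\ge16G^2$, and use noise $N(0,I)$. Under $P_0$, set $\mu(1)=\frac12\mathbf 1$ and $\mu(b)=\frac12\mathbf 1+v_b/\sqrt n$ for $b\ge2$, with independent $v_b\sim Q_-$. For $a\ge2$, define $P_a$ by replacing $v_a$ with an independent $u\sim Q_+$. By (P1) and (P2), every realization is an instance. The unique optimal arm is $1$ under $P_0$ and $a$ under $P_a$.

Let $N_a$ count the pulls of arm $a$. Consider an event $E$ of the run that implies $N_a\le n$. It is determined by the first $n$ rewards of arm $a$, the reward sequences of the other arms, and the algorithm's randomness. The last two are independent of the first and have the same law under $P_0$ and $P_a$.

For the first $n$ rewards of arm $a$, with average $\bar r$, the statistic $\sqrt n(\bar r-\frac12\mathbf 1)$ is sufficient. Its law is $Q_-*N(0,I)$ under $P_0$ and $Q_+*N(0,I)$ under $P_a$. Apply (P4) to the conditional probability of $E$ given this statistic. We obtain
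$$P_0(E)\ge1/4\ \Longrightarrow\ P_a(E)>\delta.\tag{6}$$

*BAI.* Take $n=\lfloor G^2/\varepsilon^2\rfloor\ge G^2/(2\varepsilon^2)\ge18G^2$. All instances under $P_0$ are $\varepsilon$-separated. Suppose that, on each of them, a $\delta$-correct algorithm stops within $(K-1)n/2$ pulls with probability at least $1-\delta$.

Let $F$ be the event that it does so and outputs arm $1$. Then $P_0(F)\ge1-2\delta$. On $F$, at least half of the arms $a\ge2$ have $N_a\le n$. So for some $a$, the event $E=F\cap\{N_a\le n\}$ has $P_0(E)\ge1/4$. Now (6) contradicts $\delta$-correctness. Hence $\mathfrak N\ge(K-1)n/2\ge KG^2/(8\varepsilon^2)$.

*RM.* Take $n=\lceil\max\{2T/(K-1),16G^2\}\rceil$ and
$$x=\frac{TG}{2\sqrt n}\ge\tfrac1{12}\min\{T,G\sqrt{KT}\}.$$
Suppose that an algorithm has $\Pr(\max_iR^i(T)\ge x)\le\delta$ on every instance. Choose $a\ge2$ with $\mathbb E_0N_a\le T/(K-1)$, so that $P_0(N_a\le n)\ge1/2$.

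Let $F=\{N_1\ge T/2\}$ in case (A), and $F=\{N_a\le T/2\}$ in case (B). Under $P_0$, the complement of $F$ forces regret at least $x$. In case (A) this happens on the fixed coordinate. In case (B) it happens on a coordinate where $v_a$ is at most $-G$, since all gaps are nonnegative. Hence $P_0(F)\ge1-\delta$, and (6) applied to $F\cap\{N_a\le n\}$ gives $P_a(F)>\delta$.

Under $P_a$, consider the coordinate of $u$ given by (P3). No arm has a negative gap there. Arm $1$ has gap at least $G/\sqrt n$, and in case (B) so does every arm other than $a$. Thus $F$ forces regret at least $x$, a contradiction. $\square$

The first construction gives the confidence term.

**Lemma 5.** *There is a confusing pair with $G^2\ge\Lambda\log(1/\delta)/96$. In particular, $G\ge1/6$.*

**Proof.** Let $p=\max\{2,\lceil\Lambda\rceil\}\le\min\{m,2\Lambda\}$ and $\kappa=\sqrt{\log(1/\delta)/(3p)}$. Put $z_1=0$ and $z_{j+1}=\lambda(z_j+\kappa)$, so that $z_j+\kappa=\kappa\Lambda_j$. The priors are point masses at vectors that vanish after coordinate $p$ and satisfy, for $j\le p$,
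$$(u^j,v^j)=\begin{cases}(z_j+\kappa,\ z_j)&j\text{ even},\\(-z_j,\ -z_j-\kappa)&j\text{ odd}.\end{cases}$$
Each negative entry of $u$ or $-v$ is $-\lambda$ times the preceding entry, and $u-v\ge0$. This gives (P1).

Put $G=\kappa\Lambda_{p-1}$. Coordinates $p-1$ and $p$ give (P2) and (P3), in case (A). By (1), $\Lambda_{p-1}\ge\Lambda/4$, which gives the bound on $G$.

Finally, the Cauchy–Schwarz inequality for the Gaussian likelihood ratio yields
$$(\mathbb E_-\varphi)^2\le e^{\|u-v\|_2^2}\,\mathbb E_+\varphi=\delta^{-1/3}\,\mathbb E_+\varphi.$$
Since $\delta^{1/3}/16>\delta$, property (P4) follows. $\square$

The second construction is the classical hidden spike. From now on, $w=\sqrt{\log m}/10$.

**Lemma 6.** *Let $Q_\pm$ put the value $\pm6w$ at a uniformly random one of the first $\lceil m/2\rceil$ coordinates, and zero elsewhere. The total variation distance between their Gaussian convolutions tends to $0$ as $m\to\infty$. For large $m$, they form a confusing pair of height $6w$.*

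**Proof.** The $\chi^2$-divergence of each convolution from $N(0,I)$ is
$$\frac{e^{36w^2}-1}{\lceil m/2\rceil}\le2m^{-0.64}.$$
The vectors $u$, $-v$ and $u-v$ are nonnegative, so (P1)–(P3) hold, in case (B). $\square$

The main construction needs the following tool, which is proved in Appendix E.

**Lemma 7.** *Let $D\ge\log m$ be an integer, let $0<s\le D$, and put $\eta=\cosh(s/D)-1\in[s^2/(2D^2),1]$. There are finitely supported distributions $\nu_0$ on $[-2,0]$ and $\nu_1$ on $[-2,0]\cup\{\eta\}$ such that:*

- *$\nu_1(\{\eta\})\ge e^{-s}$;*
- *the laws of $wY+N(0,1)$ for $Y\sim\nu_0$ and for $Y\sim\nu_1$ are within $e^{-D}$ in total variation.*

**Lemma 8.** *Let $\lambda\ge1/2$, let $m$ exceed an absolute constant, and let $1\le s\le\frac12\log m$. There is a confusing pair of height*
$$G\ge\frac{c\,s^2}{\log^{3/2}m}\min\Big\{\Lambda,\frac m{e^s\log m}\Big\}.$$

**Proof.** Put $D=\lceil2\log m\rceil$, $L=\lceil e^sD\rceil$ and $p=\lfloor m/(3L)\rfloor$. For large $m$, we have $p\ge2$ and $\lceil m/2\rceil+pL+2\le m$. Take $\eta,\nu_0,\nu_1$ from Lemma 7, and define
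$$z_1=0,\qquad z_{j+1}=\lambda(z_j+w\eta),\qquad G=\max\{z_p,3w\}.$$
The sequence $z_j$ is nondecreasing, and $z_p=\lambda w\eta\Lambda_{p-1}$. Since $p-1\ge cm/(e^s\log m)$, inequality (1) gives the stated bound on $G$.

For $\sigma\in\{+1,-1\}$, draw a vector from $Q_\sigma$ as follows.

1. On the first $\lceil m/2\rceil$ coordinates, place a spike $6\sigma w$ as in Lemma 6.
2. Next place $p$ blocks of $L$ coordinates. The entries of block $j$ are independent copies of $(-1)^j(z_j+wY)$. Here $Y\sim\nu_1$ if $(-1)^j=\sigma$, and $Y\sim\nu_0$ otherwise.
3. Condition on every $\nu_1$-block containing at least one draw $Y=\eta$.
4. Set the last two coordinates to $(G,-G)$ and all unused coordinates to $0$.

*Property (P1).* Let $u$ be drawn from $Q_+$. Since $6\lambda w\ge3w$, its spike permits every later entry that is at least $-3w$. This covers the even blocks and block $1$.

In an odd block $j\ge3$, all entries are at least $-z_j$. They are permitted because block $j-1$ contains the entry $z_{j-1}+w\eta=z_j/\lambda$.

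One of the blocks $p-1$ and $p$ is even, and it contains an entry of at least $z_p/\lambda$. That entry or the spike permits $-G$. Hence $u\in\mathcal C$. The same argument with the parities exchanged gives $-v\in\mathcal C$.

The first $\lceil m/2\rceil$ coordinates of $u-v$ are nonnegative, and one of them is at least $6w$. All later coordinates have magnitude at most $(2+\eta)w\le3w$. Hence $u-v\in\mathcal C$.

*Properties (P2) and (P3).* Every entry has magnitude at most $\max\{6w,z_p+2w\}\le2G$. The last two coordinates give the remaining requirements, in case (A).

*Property (P4).* A $\nu_1$-block contains no draw $\eta$ with probability at most $(1-e^{-s})^L\le m^{-2}$. So step 3 changes each prior by at most $1/m$ in total variation.

Without step 3, the spike part and all block coordinates are independent. After convolution, each block coordinate contributes at most $e^{-D}\le m^{-2}$ to the distance, by Lemma 7. The spike part contributes $o(1)$, by Lemma 6. The total is at most $3/m+o(1)$, which is below $1/5$ for large $m$, uniformly in $s$ and $\lambda$. $\square$

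To prove Theorem 3, apply Lemma 4 to the highest of the available pairs. Lemma 5 supplies the term $\Lambda\log(1/\delta)$ and ensures $G\ge1/6$. It remains to supply the first term of $\underline H$.

If $m$ is below a constant, which may depend on $\alpha$ in part (a), then Lemma 5 already does so. If $\lambda<1/2$, then $\Lambda\le2$ and Lemma 6 does so. Otherwise we use Lemma 8.

- For (a), take $s=\frac\alpha2\log m$. For large $m$ we have $m/(e^s\log m)\ge m^{1-\alpha}\ge\Lambda$, so $G\ge c\alpha^2\Lambda\sqrt{\log m}$.
- For (b), take $s=1$. Since $\Lambda\le m$, we get $G\ge c\Lambda/\log^{5/2}m$. $\square$

## Appendix D: Proof of Corollaries 1 and 2

The lower bounds are Theorem 3. For the upper bounds, use Theorem 1 in Corollary 1, where $H_m=O_\alpha(H)$. Use Theorem 2 in Corollary 2, where $H_m=O_A(m^2/\log m)$. In both theorems, $H_i\le CH_m$ for all $i\le m$.

For RM, choose $n_0$ within a factor two of $T/K$. Item 3 gives regret $O(\sqrt{KTH_m})$, and the regret never exceeds $T$.

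For BAI, choose $n_0$ within a factor two of $H_m/\varepsilon^2$. Item 1 gives $\delta$-correctness on all instances. On an $\varepsilon$-separated instance, item 2 with $k=m$ bounds the pulls of each suboptimal arm by $O(n_0)$, because $x\gamma(x)=O(n_0)$ for $x\le2n_0$. Before the algorithm stops, $a_*$ is pulled as often as the last arm removed. The total is $O(Kn_0)$. $\square$

## Appendix E: Proof of the Technical Lemma

**Proof of Lemma 7.** Let $x_j=\cos(j\pi/D)$ for $0\le j\le D$. Lagrange interpolation at these nodes gives weights $b_j$ such that
$$P(1+\eta)=\sum_jb_jP(x_j)\quad\text{for every polynomial }P\text{ of degree at most }D.$$
The point $1+\eta$ lies to the right of all nodes, so $b_j$ has sign $(-1)^j$. Taking $P=1$ gives $\sum_jb_j=1$. The Chebyshev polynomial of degree $D$ equals $(-1)^j$ at $x_j$ and $\cosh s$ at $1+\eta$, so $\sum_j|b_j|=\cosh s$. Therefore
$$S:=\sum_{j\text{ even}}b_j=1+\sum_{j\text{ odd}}|b_j|=\frac{1+\cosh s}2\le e^s.$$

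Let $\nu_0$ put mass $b_j/S$ at $x_j-1$ for even $j$. Let $\nu_1$ put mass $|b_j|/S$ at $x_j-1$ for odd $j$, and mass $1/S$ at $\eta$. By the interpolation identity, their moments agree up to order $D$.

Let $\phi$ be the standard normal density, and let $\mathrm{He}_j$ be the Hermite polynomials, for which $\int\mathrm{He}_j^2\,\phi=j!$. The density of $wY+N(0,1)$ is
$$\phi(x)\sum_{j\ge0}\frac{\mathbb E(wY)^j}{j!}\,\mathrm{He}_j(x).$$
We have $|Y|\le2$, $\int|\mathrm{He}_j|\,\phi\le\sqrt{j!}$, $j!\ge(j/e)^j$ and $w\le\sqrt D/10$. So the total variation distance is at most
$$\sum_{j>D}\frac{(2w)^j}{\sqrt{j!}}\le\sum_{j>D}\Big(\frac{\sqrt e}5\Big)^j\le\sum_{j>D}e^{-j}\le e^{-D}.\qquad\square$$
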